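# The Integrality Gap of Support Augmentation in Chordal Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A repair of a contingency table adds cells until every maximal-clique margin of a chordal graphical model is positive. We ask how much larger a minimum repair can be than a fractional one. Over all chordal graphs with cliques of at most $k$ variables and all finite alphabets, the supremum of the ratio is finite. It equals one for $k\le2$ and two for $k=3$. As $k\to\infty$ it equals $\bigl(k/((e+o(1))\ln k)\bigr)^k$, which is the $k$th Bell number up to a factor $e^{o(k)}$. The same statements hold with the fractional optimum replaced by the largest number of pairwise incompatible missing configurations. For fixed $k$, a polynomial algorithm achieves our upper bounds. The lower bounds use the density Hales–Jewett theorem and allow both the graph and the alphabets to grow. They also show that, already at treewidth two, replacing a nonnegative real table by a nonnegative integer table with the same total can force arbitrarily large errors in the clique margins.

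## 1 Fractional repairs and main results

Let $G$ be a chordal graph on a finite nonempty set $V$ of variables, with nonempty finite alphabets $\mathcal I_v$. Put $\mathcal I_D=\prod_{v\in D}\mathcal I_v$, and call the elements of $\mathcal I=\mathcal I_V$ *cells*. Cliques need not be maximal and may be empty. A *configuration* is an element $u\in\mathcal I_D$ for some clique $D$, called its *domain*. A cell or configuration *extends* $u$ if its restriction to $D$ is $u$. Tables are nonnegative functions on $\mathcal I$, and the margin of a table $y$ at $u$ is

$$y(u)=\sum_{x\text{ extends }u}y(x).$$

For a nonempty support $S\subseteq\mathcal I$, let $M(S)$ consist of the *missing* configurations: those on maximal cliques that no cell of $S$ extends. The strictly positive maximum likelihood estimate exists exactly when $M(S)$ is empty [1, Proposition 2], [2]. Following Ferudun [1], a *repair* is a set of new cells containing an extension of each missing configuration, and $\tau_G(S)$ is the least size of a repair.

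There are two natural lower bounds. The *fractional repair number* is

$$\tau_G^*(S)=\min\Bigl\{\sum_{x\in\mathcal I}y(x):\ y\ge0,\quad y(u)\ge1\text{ for all }u\in M(S)\Bigr\}.\tag{1}$$

Its reciprocal is the largest probability that one sampling distribution can guarantee to every missing configuration. Next, two configurations are *incompatible* if they differ on a common variable. Let $\alpha_G(S)$ be the largest size of a pairwise incompatible subset of $M(S)$. No cell extends two members of such a set, so

$$\alpha_G(S)\le\tau_G^*(S)\le\tau_G(S).\tag{2}$$

The width formula of [1] says that these three numbers agree on a clique path. That paper also proves that computing $\tau_G(S)$ is NP-hard at treewidth two, and cautions that continuous relaxations need not be integral on a branching clique tree. We ask how large the loss from integrality can be when only the clique size is restricted. Define

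$$\gamma_k=\sup\frac{\tau_G(S)}{\tau_G^*(S)},\qquad \rho_k=\sup\frac{\tau_G(S)}{\alpha_G(S)}.$$

Both suprema range over chordal graphs with cliques of size at most $k$, all finite alphabets, and all supports with $M(S)\ne\emptyset$. As in [1], algorithms receive the support and the tables $\mathcal I_C$ of the maximal cliques explicitly.

**Theorem 1.** *The constants $\gamma_k$ and $\rho_k$ have the following properties.*

1. *For every $k\ge1$,*
$$\gamma_k\le\rho_k\le(k-1)!,$$
*with equality throughout for $k\le3$. In particular, the integrality gap at treewidth two is exactly two.*

2. *As $k\to\infty$, both $\ln\gamma_k$ and $\ln\rho_k$ equal*
$$k\ln k-k\ln\ln k-k+O\!\left(\frac{k\ln\ln k}{\ln k}\right).\tag{3}$$

3. *There are integers $\beta_k\le(k-1)!$, with $\ln\beta_k$ also of the form (3), such that the following holds. For fixed $k$, on chordal graphs with cliques of size at most $k$, a deterministic polynomial algorithm finds a repair $T$ and a pairwise incompatible set $A\subseteq M(S)$ with $|T|\le\beta_k|A|$.*

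The logarithm of the $k$th Bell number also has the form (3) [3, Chapter 6]. Thus the gap is bounded independently of the number of variables and the alphabet sizes, but its dependence on $k$ is superexponential.

Sections 3 and 4 prove the upper bounds by covering the cliques with families that can each be repaired without loss. Section 5 constructs the lower bounds and completes the proof. Section 6 gives a small example for $\rho_3$, and Section 7 applies the results to the rounding of margins.

### Relation to earlier work

If $G$ has $q$ maximal cliques, a cell extends at most $q$ missing configurations. Lovász's covering bound [4] therefore gives

$$\tau_G(S)\le(1+\ln q)\,\tau_G^*(S).\tag{4}$$

We know of no earlier bound on this ratio in terms of the clique size alone. The exact dynamic program in [1, Section 7] is polynomial when the clique tables have bounded size. Theorem 1(3) allows growing alphabets, and at treewidth two it gives a factor-two approximation.

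Requiring *every* clique configuration leads to covering arrays on hypergraphs. For acyclic three-uniform hypergraphs, Akhtar and Maity [5, Theorem 3] show that the size of the largest local table then suffices, so there is no gap. Proper vertex colourings, which we also use, are a standard tool for such arrays [6]. Sullivant [7] found exponential gaps between linear and integer programs for contingency tables. Those gaps concern bounds on one cell given exact margins of a hierarchical model, whereas (1) minimizes the total under lower bounds on decomposable margins.

Several ingredients of the proofs are borrowed. The families of Section 3 are $\beta$-acyclic hypergraphs, and processing variables whose constraints form a chain is an established method; see [8]. Proposition 6 uses intervals of cyclic orders in the manner of Katona [9]. Alon [10] applied the density Hales–Jewett theorem to lower bounds for $\varepsilon$-nets. The substitution in Proposition 9 follows the colouring argument for lexicographic products [11]. The main new steps are the random covering in Proposition 7 and the construction in Lemma 8, which lead to matching estimates.

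## 2 Covers and superadditive counts

A *demand family* is a set $M$ of configurations with nonempty domains. A *$t$-cover* of $M$ is a list of cells, called *rows*, in which each demand is extended at least $t$ times. Rows may repeat. Write $\tau_t(M)$ for the least length of a $t$-cover, and define $\tau^*(M)$ as in (1).

Repeated rows and rows in $S$ are unnecessary in a $1$-cover of $M(S)$. Hence $\tau_G(S)=\tau_1(M(S))$. Conversely, the missing configurations can be prescribed.

**Lemma 2 (Realization).** *Let $M$ be a demand family whose domains are maximal cliques. After one level is added to each alphabet, there is a nonempty support $S$ with $M(S)=M$. The added levels do not change $\tau_t(M)$ or $\tau^*(M)$.*

*Proof.* Call the added level $\star$, and let $S$ consist of all cells extending no demand. It contains the all-$\star$ cell, and $M\subseteq M(S)$.

Let $u\notin M$ be a configuration on a maximal clique $C$, and extend it by $\star$ outside $C$. A demand extended by this cell would have its domain inside $C$. By maximality that demand would be $u$. The cell therefore belongs to $S$, and $u\notin M(S)$.

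Finally, replacing $\star$ by a fixed old level in each variable preserves every demand that a cell extends. This converts integral and fractional covers into covers over the old alphabets with the same total. $\square$

Suppose that $s\in\mathcal I_D$, that $v\notin D$, and that $D\cup\{v\}$ is a clique. Write $(s,a)$ for the extension of $s$ with value $a$ at $v$. A function $w$ from configurations to nonnegative integers is *superadditive* if, for all such $s$ and $v$,

$$w(s)\ge\sum_{a\in\mathcal I_v}w(s,a).\tag{5}$$

By iteration, $w(s)$ is then at least the sum of $w$ over the extensions of $s$ to any fixed larger clique. We write $w(\emptyset)$ for the value at the empty configuration.

**Lemma 3.** *There is a superadditive $w$, equal to one on $M(S)$, and a pairwise incompatible set $A\subseteq M(S)$ with $|A|=w(\emptyset)$. For bounded clique size, both are computable in polynomial time.*

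*Proof.* On maximal cliques let $w$ be the indicator of $M(S)$. On the other cliques, in decreasing order of size, set

$$w(s)=\max_v\sum_{a\in\mathcal I_v}w(s,a),$$

where $v$ ranges over the variables permitted in (5). This function is superadditive.

Inductively, there is a pairwise incompatible set $A(s)$ of $w(s)$ missing configurations extending $s$. On a maximal clique take $\{s\}$ or the empty set. Otherwise take $\bigcup_aA(s,a)$ for a maximizing $v$; members arising from different $a$ disagree at $v$. Put $A=A(\emptyset)$.

With cliques of size at most $k$, there are at most $2^k\sum_C|\mathcal I_C|$ configurations, where $C$ ranges over maximal cliques. All values of $w$ are at most $|M(S)|$. The computation is therefore polynomial for fixed $k$. $\square$

## 3 Nested families and the factorial bound

In this section and the next, all cliques have size at most $k$. Order $V$ by reversing a perfect elimination ordering. For each $v$, the set $K[v]$ consisting of $v$ and its earlier neighbours is then a clique. Every clique with last vertex $v$ lies in $K[v]$.

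Call a family $\mathcal F$ of nonempty cliques *nested* if:

- (a) deleting the last vertex of a member gives a member or the empty set;
- (b) members with the same last vertex form a chain under inclusion.

**Lemma 4 (Filling a nested family).** *Let $w$ be superadditive and $\mathcal F$ nested. There is a list of $w(\emptyset)$ rows in which every configuration $s$ with domain in $\mathcal F$ is extended at least $w(s)$ times.*

*Proof.* Start with $w(\emptyset)$ blank rows and fill the columns in the order of $V$. Suppose that all columns before $v$ are full and that the assertion holds for members of $\mathcal F$ ending before $v$. By (b), the members ending at $v$ are $J_i\cup\{v\}$ for a possibly empty chain $J_1\subsetneq\dots\subsetneq J_m$.

Process $i=m,m-1,\dots,1$, writing only into blank entries of column $v$. After stage $i$ we require that, for every $s\in\mathcal I_{J_i}$ and $a\in\mathcal I_v$, exactly $w(s,a)$ rows extend $s$ and have entry $a$ in column $v$.

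Let $n(s,a)$ count such rows just before stage $i$. If $i=m$, it is zero. Otherwise the preceding stage and superadditivity give

$$n(s,a)=\sum_{s'\in\mathcal I_{J_{i+1}}\text{ extending }s}w(s',a)\le w(s,a).$$

By (a), either $J_i$ is empty or it is a member ending before $v$. In both cases at least $w(s)$ rows extend $s$. By (5), at least $\sum_a\bigl(w(s,a)-n(s,a)\bigr)$ of them are still blank in column $v$. For each $a$, write $a$ into $w(s,a)-n(s,a)$ of these rows. Different $s\in\mathcal I_{J_i}$ use disjoint rows, so stage $i$ can be completed.

Finish by filling the remaining entries of column $v$ arbitrarily. No entry is overwritten, so every count reached at an earlier stage remains a lower bound. $\square$

**Corollary 5.** *Suppose that $\beta$ nested families together contain every nonempty clique. For each superadditive $w$, there is a list of $\beta w(\emptyset)$ rows extending every configuration $s$ at least $w(s)$ times. Moreover, for fixed $k$ and given the families, one can compute in polynomial time a repair $T$ and a pairwise incompatible set $A\subseteq M(S)$ with $|T|\le\beta|A|$.*

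*Proof.* Concatenate the lists from Lemma 4. For the second assertion take $w$ and $A$ from Lemma 3, and discard repeated rows and rows in $S$. Each list has at most $|M(S)|$ rows, and the filling procedure is polynomial. $\square$

Greedy colouring in the chosen order gives a proper colouring $\kappa:V\to[k]$. The *word* of a clique is the sequence of its colours, read in vertex order. Its letters are distinct.

**Proposition 6.** *The nonempty cliques can be covered by $(k-1)!$ nested families, computable in polynomial time for fixed $k$.*

*Proof.* For each $k$-cycle $\sigma$ on $[k]$, let $\mathcal F_\sigma$ contain the nonempty cliques whose word has the form

$$(a,\sigma a,\dots,\sigma^{d-1}a).$$

Property (a) is immediate. A member of size $d$ ending at $v$ has colour set $\{\sigma^{-i}\kappa(v):0\le i<d\}$. These sets increase with $d$, and $\kappa$ is injective on $K[v]$, which proves (b). Every word with distinct letters extends to a $k$-cycle, and there are $(k-1)!$ such cycles. $\square$

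## 4 A random covering by nested families

The factorial bound can be improved by a factor of roughly $(\ln k)^k$.

**Proposition 7.** *For all sufficiently large $k$, the nonempty cliques can be covered by $R_k$ nested families, where $R_k$ depends only on $k$ and*

$$\ln R_k\le\ln k!-k\ln\ln k+O\!\left(\frac{k\ln\ln k}{\ln k}\right).$$

*For fixed $k$, the families are computable in deterministic polynomial time.*

*Proof.* Put $L=\ln k-4\ln\ln k$, and take $k$ large enough that $1\le L\le k/2$. For $1\le j\le k$, mark each word of $j$ distinct colours with probability

$$\theta_j=\min\left\{\frac12,\ \frac{L}{k-j+1}\right\},$$

all choices being independent.

Write $D_i$ for the first $i$ vertices of a clique $D$. A nonempty clique $D$ is *open* if the words of $D_1,\dots,D_{|D|}$ are all marked. A clique $E$ is a *rival* of $D$ if, for some $1\le i\le|D|$,

$$E\text{ and }D_i\text{ have the same last vertex},\qquad |E|\ge i,\qquad E\ne D_i.$$

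Let $\mathcal F$ consist of the open cliques with no open rival. Every rival of $D_i$ is a rival of $D$, so (a) holds. Of two distinct cliques with the same last vertex, one is a rival of the other. Thus at most one member ends at each vertex, and (b) holds.

*The probability of selecting a clique.* Fix $D=\{v_1<\dots<v_d\}$, and put $h=\lfloor2L\rfloor$. Since $(2L)^h/h!\le e^{2L}$,

$$\Pr(D\text{ open})\ge\prod_{j=1}^k\theta_j=\frac{L^k}{k!}\cdot\frac{h!}{(2L)^h}\ge\frac{L^k}{k!}\,e^{-2L}.\tag{6}$$

Let $E$ be a rival ending at $v_i$. Let $j\ge0$ be largest with $E_j=D_j$, and write $|E|=j+r$. If $j\ge i$, then $E$ begins with $D_i$ and ends at $v_i$, which forces $E=D_i$. Hence

$$j<i\le j+r.$$

The $(j+1)$st vertices of $D$ and $E$ are distinct members of $K[v_i]$, so their colours differ. Consequently none of the words of $E_{j+1},\dots,E_{j+r}$ is a prefix of the word of $D$. It follows that

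$$p_E:=\Pr(E\text{ open}\mid D\text{ open})=\theta_{j+1}\cdots\theta_{j+r}\le\frac12.$$

Given $j$ and $r$, there are at most $r$ choices for $i$. The rival then consists of $D_j$, the vertex $v_i$, and $r-1$ other vertices of $K[v_i]$. Therefore

$$
\begin{aligned}
\sum_Ep_E
&\le\sum_{j=0}^{k-1}\sum_{r=1}^{k-j}r\binom{k-j-1}{r-1}\frac{L^r}{(k-j)(k-j-1)\cdots(k-j-r+1)}\\
&\le\sum_{j=0}^{k-1}\frac1{k-j}\sum_{r\ge1}\frac{rL^r}{(r-1)!}\\
&\le(1+\ln k)\,L(L+1)e^L=:\Lambda.
\end{aligned}
$$

As $e^L=k/(\ln k)^4$, we have $\Lambda=O(k/\ln k)$.

Conditioning on $D$ being open fixes $d$ marks and leaves the others independent. Each event that a rival is not open is decreasing in the remaining marks. Harris's inequality [12] states that, in a product measure, the probability of an intersection of decreasing events is at least the product of their probabilities. Together with (6) and $1-x\ge e^{-2x}$ for $0\le x\le1/2$, it gives

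$$\Pr(D\in\mathcal F)\ge\eta:=\frac{L^k}{k!}\,e^{-2L-2\Lambda}.\tag{7}$$

*Selecting all cliques.* Define the *type* of $D$ as the sequence of the words of $K[v_1],\dots,K[v_d]$. Their last letters form the word of $D$. The words of the rivals ending at $v_i$ are the subsequences of the word of $K[v_i]$ that contain its last letter, have length at least $i$, and differ from the word of $D_i$. Thus whether $D\in\mathcal F$ depends only on its type and the marks.

A type can be written in a $k\times k$ array padded with blanks. So at most $(k+1)^{k^2}$ types occur in all graphs together. Take

$$R_k=\bigl\lfloor\eta^{-1}k^2\ln(k+1)\bigr\rfloor+1$$

independent markings. By (7), the probability that some type is selected by none of them is at most $(k+1)^{k^2}e^{-\eta R_k}<1$. One list of $R_k$ markings therefore works for every graph. For fixed $k$ this list has constant size, and it determines the families in polynomial time.

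Finally,

$$\ln R_k=\ln k!-k\ln L+O(k/\ln k),\qquad \ln L=\ln\ln k+O\!\left(\frac{\ln\ln k}{\ln k}\right).$$

This proves the estimate. $\square$

Put $\beta_k=\min\{(k-1)!,R_k\}$ when Proposition 7 applies, and $\beta_k=(k-1)!$ otherwise.

## 5 Large gaps on branching graphs

We construct one fractional cover that serves many branches of a clique tree simultaneously. Against any short list of rows, however, there will be a branch on which each row extends at most one demand.

Let $\Sigma$ be a finite alphabet. A *combinatorial line* in $\Sigma^n$ is a set $\ell=\{\ell(g):g\in\Sigma\}$, where $\ell(g)$ equals $g$ on a fixed nonempty set of coordinates and has fixed entries elsewhere. We use the density Hales–Jewett theorem [13], [14, Theorem 1.4]:

> For every finite $\Sigma$ and $\delta>0$, there is an $n\ge1$ such that every subset of $\Sigma^n$ of size at least $\delta|\Sigma|^n$ contains a combinatorial line.

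**Lemma 8.** *Let $2\le r\le k-1$ and $t\ge1$ be integers, and let $0<\varepsilon<1$. There are a chordal graph with cliques of size at most $k$, a demand family $M$ whose domains have size $r$, and a number $N>0$ such that*

$$\tau^*(M)\le N,\qquad \tau_t(M)\ge(1-\varepsilon)\binom{k-1}{r-1}tN.$$

*Proof.* Put $m=k-1$ and $c=\binom m{r-1}$. Choose a prime

$$p\ge\max\left\{m,\ \frac{2ct}{\varepsilon}\binom mr\right\}\tag{8}$$

and distinct $\xi_1,\dots,\xi_m\in\mathbb F_p$. Let $\Sigma$ be the set of polynomials over $\mathbb F_p$ of degree less than $r$. Choose $n$ by the density Hales–Jewett theorem for $\Sigma$ and $\delta=\varepsilon/2$. Put

$$\Omega=\Sigma^n,\qquad N=|\Omega|/p.$$

An element $f\in\Omega$ is a vector of polynomials, so $f(\xi_i)\in\mathbb F_p^n$. For $H\subseteq[m]$ write $f_H=(f(\xi_i))_{i\in H}$. For a line $\ell$ put $U_i(\ell)=\{f(\xi_i):f\in\ell\}$. The vector $\ell(g)(\xi_i)$ determines, and is determined by, the value $g(\xi_i)$. Hence $|U_i(\ell)|=p$, and polynomial interpolation gives two facts.

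- (i) If $|H|=r$, then $f_H$ determines $f\in\Omega$.
- (ii) If $|H|\le r$, then $f\mapsto f_H$ maps $\ell$ onto $\prod_{i\in H}U_i(\ell)$, and all its fibres have size $p^{r-|H|}$.

*The graph and the demands.* Take a clique of variables $X_1,\dots,X_m$, each with alphabet $\mathbb F_p^n$. For every nonempty family $\mathcal P$ of pairwise disjoint lines in $\Omega$, add a variable $Y_{\mathcal P}$ with alphabet $\mathcal P$, adjacent exactly to $X_1,\dots,X_m$. This is a split graph, hence chordal, and its largest cliques have size $k$.

The demands are all configurations of the form

$$Y_{\mathcal P}=\ell,\qquad X_i=u_i\quad(i\in J),\tag{9}$$

where $\ell\in\mathcal P$, $J\subseteq[m]$, $|J|=r-1$, and $u_i\in U_i(\ell)$. Exactly $c|\mathcal P|p^{r-1}$ demands involve $Y_{\mathcal P}$.

*The fractional cover.* Associate with $f\in\Omega$ a cell having $X_i=f(\xi_i)$ for all $i$. Let its value at $Y_{\mathcal P}$ be the line of $\mathcal P$ containing $f$, or an arbitrary member of $\mathcal P$ if there is none. Give each of these cells weight $1/p$. By (ii), every demand (9) is extended by at least $p$ of them. Thus $\tau^*(M)\le N$.

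*The integral bound.* Suppose that a $t$-cover has $R<(1-\varepsilon)ctN$ rows. Call $f\in\Omega$ *seen* if some row has $X_i=f(\xi_i)$ for at least $r$ indices $i$. By (i) and (8), the number of seen points is at most

$$\binom mrR\le\binom mr\frac{ct|\Omega|}{p}\le\frac\varepsilon2|\Omega|.$$

Choose a maximal family $\mathcal P$ of pairwise disjoint lines consisting entirely of unseen points. The unseen points outside these lines contain no line, so there are fewer than $\varepsilon|\Omega|/2$ of them. Consequently

$$|\mathcal P|p^r\ge(1-\varepsilon)|\Omega|.$$

In particular, $\mathcal P$ is nonempty, and at least $(1-\varepsilon)cN$ demands involve $Y_{\mathcal P}$.

No row extends two of these demands. Two such demands would have the same line $\ell$, namely the row's value at $Y_{\mathcal P}$, and hence different index sets $J\ne J'$. Choose an $r$-element set $H\subseteq J\cup J'$. The row has $X_i\in U_i(\ell)$ for every $i\in H$. By (ii), it agrees on $H$ with some $f\in\ell$. Then $f$ is seen, contrary to the choice of $\mathcal P$.

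Each demand needs $t$ rows, so $R\ge(1-\varepsilon)ctN$. This contradiction proves the lemma. $\square$

The multiplicity $t$ in Lemma 8 is arbitrary, and this allows the losses to be multiplied. Define

$$\gamma_{k,t}=\sup\frac{\tau_t(M)}{t\,\tau^*(M)},$$

over nonempty demand families on the maximal cliques of chordal graphs with cliques of size at most $k$. Lemma 2 gives $\gamma_{k,1}=\gamma_k$. Since $t\tau^*(M)\le\tau_t(M)\le t\tau_1(M)$, we have $1\le\gamma_{k,t}\le\gamma_k$.

**Proposition 9 (Substitution).** *For $2\le r\le k-1$ and $t\ge1$,*

$$\gamma_{k,t}\ge\binom{k-1}{r-1}\gamma_{k-r,t}.\tag{10}$$

*Proof.* Let $G'$ be chordal with cliques of size at most $k-r$, and let $M'$ be a nonempty demand family on its maximal cliques. Put $t'=\tau_t(M')$ and $N'=\tau^*(M')$. Apply Lemma 8 with multiplicity $t'$ to obtain $G$, $M$ and $N$.

For each domain $D$ occurring in $M$, add a fresh copy $G'_D$ of $G'$ and join all its vertices to $D$. The resulting graph is chordal: eliminate each copy in a perfect elimination ordering of $G'$, and then eliminate $G$. A clique meeting $G'_D$ lies in $D\cup V(G'_D)$, so all cliques have size at most $k$.

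Let $M''$ consist of the configurations $(u,u')$, where $u\in M$ has domain $D$ and $u'$ belongs to the copy of $M'$ on $G'_D$. Their domains are maximal cliques.

In a $t$-cover of $M''$, the rows extending a fixed $u\in M$ form a $t$-cover of the corresponding copy of $M'$. There are therefore at least $t'$ of them. Restricted to $G$, the whole list is a $t'$-cover of $M$, so

$$\tau_t(M'')\ge(1-\varepsilon)\binom{k-1}{r-1}t'N.$$

Now let $y$ and $y'$ be fractional covers of $M$ and $M'$ with totals $N$ and $N'$. Form the product of the distribution $y/N$ on $G$ with the distribution $y'/N'$ on every copy, and multiply it by $NN'$. Its margin at $(u,u')$ is $y(u)y'(u')\ge1$. Hence $\tau^*(M'')\le NN'$, and

$$\frac{\tau_t(M'')}{t\,\tau^*(M'')}\ge(1-\varepsilon)\binom{k-1}{r-1}\frac{\tau_t(M')}{t\,\tau^*(M')}.$$

Let $\varepsilon\to0$ and take the supremum over $G'$ and $M'$. $\square$

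The Bell numbers satisfy $\mathrm{Bell}(k)=\sum_{r=1}^k\binom{k-1}{r-1}\mathrm{Bell}(k-r)$. Inequality (10) has the form of a single term of this recurrence, which explains their appearance.

*Proof of Theorem 1.* Corollary 5 and Propositions 6 and 7 supply the algorithm of part 3. With (2), they give

$$1\le\gamma_{k,t}\le\gamma_k\le\rho_k\le\beta_k\le(k-1)!.\tag{11}$$

This proves part 1 for $k\le2$. Taking $k=3$ and $r=2$ in (10) gives $\gamma_{3,t}\ge2$, which completes part 1.

For large $k$, put $r=\lceil\ln k\rceil$ and write $k=hr+b$ with $1\le b\le r$. Apply (10) at the clique sizes $k,k-r,\dots,b+r$. For each of these sizes $m$,

$$\binom{m-1}{r-1}=\frac rm\binom mr\ge\frac1k\binom mr.$$

The product of the binomial coefficients telescopes, giving

$$\gamma_{k,t}\ge\frac{k!}{b!\,(r!\,k)^h}\ge\frac{k!}{(r!\,k)^{k/r+1}}.$$

Since $\ln k\le r$, Stirling's formula yields $\ln(r!\,k)\le r\ln r+O(\ln r)$. Therefore

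$$\ln\gamma_{k,t}\ge\ln k!-k\ln r-O\!\left(\frac{k\ln r}{r}\right)\ge\ln k!-k\ln\ln k-O\!\left(\frac{k\ln\ln k}{\ln k}\right).$$

Proposition 7 gives the matching upper bound on $\ln\beta_k$. By (11) and Stirling's formula, the logarithms of $\gamma_{k,t}$, $\gamma_k$, $\rho_k$ and $\beta_k$ all have the form (3). This proves parts 2 and 3. $\square$

The estimates for $\gamma_{k,t}$ are uniform in $t$. Requiring many observations in every missing marginal entry thus changes neither the gap at treewidth two nor the growth rate (3).

## 6 An $n$ versus $2n-1$ example

The lower bound $\rho_3\ge2$ has a small explicit witness. Fix $n\ge2$ and take variables $A$, $B$ and $Y_j$ for $j\in\mathbb Z_n$, all with alphabet $\mathbb Z_n$. Join $A$ to $B$, and join each $Y_j$ to both. Use the $2n^2$ demands

$$(A,Y_j)=(a,a),\qquad (B,Y_j)=(b,b+j)\qquad(a,b,j\in\mathbb Z_n).$$

To place them on maximal cliques, attach a fresh one-level variable to both ends of each edge $AY_j$ and $BY_j$, and extend the demands accordingly. Lemma 2 then provides a support $S$ on a chordal graph of treewidth two.

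Pairwise incompatible demands lie on pairwise intersecting edges $AY_j$ or $BY_j$. These edges form a bipartite graph, so they have a common vertex. Two distinct demands with the same value at that vertex lie on different edges and are compatible. Thus $\alpha_G(S)\le n$, and the demands on one edge give equality.

A cell extends at most one demand on each edge. It extends demands on both $AY_j$ and $BY_j$ only if $A-B=j$. It therefore extends at most $n+1$ demands, so

$$\tau_G^*(S)\ge\frac{2n^2}{n+1}>2n-2,\qquad \tau_G(S)\ge2n-1.$$

Here the fractional bound detects almost all of the loss. The larger construction of Lemma 8 conceals the loss from the fractional bound as well.

## 7 Rounding clique margins

Network flows give controlled roundings of two-way tables [15]. The same argument applies to a clique path. The maximal-clique margins of a real table with integer total form a circulation in the network of [1, Section 4]. Rounding this circulation and gluing the resulting tables gives an integer table with the same total and with every maximal-clique marginal error below one. On branching clique trees, a one-sided substitute survives, but no uniform additive bound does.

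**Corollary 10.**

1. *Let $G$ be chordal with cliques of size at most $k$, and let $y$ be a real table of total $N$. There is an integer table $z$ of total at most $\beta_kN$ with $z(u)\ge\lfloor y(u)\rfloor$ for every configuration $u$. No constant smaller than $\gamma_k$ has this property for all such $G$ and $y$.*

2. *For every $d>0$, there are a chordal graph of treewidth at most two, finite alphabets, and a real table $y$ with integer total, having the following property. Every integer table $z$ with the same total satisfies $y(u)-z(u)>d$ for some configuration $u$ on a maximal clique.*

*Proof.* The function $w(u)=\lfloor y(u)\rfloor$ is superadditive, so Corollary 5 supplies $z$. If $y$ is optimal in (1), the support of any such $z$ contains a repair. The constant is therefore at least $\gamma_k$.

For part 2, choose an integer $t\ge\max\{4,2d\}$. Since $\gamma_{3,t}=2$, there is a nonempty demand family $M$ on maximal cliques, in a chordal graph of treewidth at most two, with $\tau_t(M)>\frac74t\tau^*(M)$. Put $N=\lceil\frac32t\tau^*(M)\rceil$. As $\tau^*(M)\ge1$ and $t\ge4$,

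$$N\le\tfrac74t\tau^*(M)<\tau_t(M).$$

Rescale an optimal fractional cover to a table $y$ of total $N$. Then $y(u)\ge3t/2$ for every $u\in M$. An integer table $z$ of total $N$ cannot be a $t$-cover, so $z(u)<t$ for some $u\in M$. At this configuration the error exceeds $t/2\ge d$. $\square$

In part 2 the table $z$ may use any cells, including cells outside the support of $y$. Part 1 has an interpretation in terms of weak $\varepsilon$-nets. For a probability distribution $\mu$ on $\mathcal I$, apply it to $y=\mu/\varepsilon$. It gives at most $\beta_k/\varepsilon$ cells that include an extension of every configuration of probability at least $\varepsilon$.

## 8 Scope and remaining questions

The instances of Section 5 are finite but extremely large, and some growth is unavoidable. By (4), a ratio $g$ requires at least $e^{g-1}$ maximal cliques. Superexponential ratios also require growing alphabets. Indeed, suppose that all alphabets have size at most $a$, and fix surjections $[a]\to\mathcal I_v$. Assigning an element of $[a]$ to each colour, in all possible ways, gives $a^k$ rows extending every configuration.

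The exact constants remain open for $k\ge4$. Inequalities (10) and (11) give

$$3\le\gamma_4\le6,\qquad 8\le\gamma_5\le24,\qquad 20\le\gamma_6\le120.$$

We do not know whether $\gamma_k=\rho_k$ for every $k$, or how the gap grows for binary variables. Finally, the lower bounds limit only guarantees measured against $\tau_G^*(S)$ or $\alpha_G(S)$. They do not prove hardness of approximation, and it remains open whether a polynomial algorithm can achieve a constant factor below two on all chordal graphs of treewidth two.
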